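# Adaptive Mitigation of Switching Insider Threats under Bounded Noise via Multi-Rate Off-Policy Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an insider changes its objective during a team task, the decision maker (DM) faces an unknown continuous-time switched affine system. We ask how closely the DM can follow an informed DM who knows the current mode and applies its linear–quadratic gain, when measurement noise and disturbances are bounded by $\varepsilon_v$ and $\varepsilon_w$. We assume a compact set of stabilizable modes, a known gain bound, an average dwell time, exponential stability of the informed loop, and a finite *concealment index* $\nu$, which generalizes the controllability index. We develop a multi-rate off-policy scheme that needs no stabilizing initial gain, no rank assumption on the data, and no closeness of successive modes. For small noise, bounded initial states and $\nu\ge3$, its trajectory stays within $O(\varepsilon_v^{1/(\nu+1)}+\varepsilon_w^{1/\nu})$ of the informed one at all times. Under a nondegeneracy condition on the mode set, no deterministic causal controller achieves a better order, even if it is told the switching time. For $\nu=2$, the bounds match if $\varepsilon_w\le\varepsilon_v$, and match up to a logarithm otherwise. We verify the nondegeneracy condition for a lane-change model, in which $\nu=3$.

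## I. INTRODUCTION

An insider belongs to a team but serves an objective of its own, which it may revise without notice. A following vehicle, for example, may first yield to a merging vehicle and later close the gap. Its teammate must then learn a new policy while the system runs. Safety depends on how far the state strays in the meantime, and sensor noise limits how quickly the change can be learned.

Xu, Chen, Jiang, Parisini and Malikopoulos [1] model this interaction as an unknown switched system and apply the off-policy iteration of [2] periodically. Their main theorem asserts convergence of the gains in each mode, and exponential convergence of the state to a neighborhood of the current reference. It assumes exact measurements, finitely many switches, a stabilizing initial gain, a rank condition on the data, and a negative logarithmic norm for each optimal closed loop. It also needs a sufficiently long minimum dwell time, and its analysis relies on successive modes being close.

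In discrete time, online stabilization of unknown switched systems has been established under slow switching with exact data [3], with noisy data [4], and through mode detection [5]. Recent regret bounds treat announced modes [6] and detectable changes in minimum-variance control [7]. In continuous time, the closest work is that of Miller and co-authors. Their fast periodic probing gives near-optimal linear–quadratic performance on a compact set of plants [8], [9], and step tracking under persistent plant changes [10]. The possibility of imitating an informed controller by fast probing is thus due to them. For fixed stochastic plants, the controllability index is known to govern the difficulty of learning [11]. To our knowledge, none of these works determines how the best attainable accuracy under hidden switching scales with the noise.

In this paper, we determine this scaling.

- Theorem 1 strengthens the main theorem of [1]. It allows noise and infinitely many switches, and bounds the distance to the informed trajectory at all times. It assumes a compact mode set, a known gain bound, a finite concealment index $\nu$, an average dwell time, and a stable informed loop. The price is persistent probing with a short period.
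- Theorem 2 gives a lower bound for all deterministic causal controllers, under a nondegeneracy condition. For small noise and $\nu\ge3$, the two bounds have the same order, $\varepsilon_v^{1/(\nu+1)}+\varepsilon_w^{1/\nu}$ (Corollary 2, which also treats $\nu=2$).
- Propositions 1 and 2 verify the condition for two classes of models from [1].

Comparing estimates from windows of different lengths follows Lepski [12] and Goldenshluger and Nemirovski [13]. Our excitation estimate is in the spirit of the fundamental lemma and its quantitative form [14], [15], and it uses modulating functions [16]. The lower bound is an indistinguishability argument, as in the accuracy limits for differentiation [17]. The new difficulty is that all windows must be excited at once, in closed loop, while the comparisons themselves change the gain.

Section II states the model. Section III presents the scheme and both bounds, Section IV treats the two model classes, and Section V concludes.

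## II. THE INSIDER THREAT MODEL

**Notation.** We use the Euclidean norm and its induced matrix norm, and $\partial$ denotes differentiation. The letter $c$ denotes positive constants that may change from line to line. Unless stated otherwise, they depend only on the quantities $\Theta,\mathcal G,\bar K,Q,R,\Lambda,M,\lambda,\alpha$ introduced below.

### A. Switched dynamics induced by the insider

In the linear–quadratic team game of [1], each intention of the insider produces an affine feedback law. The DM appends an integrator $z\in\mathbb R^{n_z}$ to the physical state $x\in\mathbb R^n$. Let $\xi=[x;z]\in\mathbb R^q$, and let $u\in\mathbb R^m$ be the DM's input. Between the unknown switching instants $0=t_0<t_1<\cdots$,

$$\dot\xi=\mathcal A_j\xi+\mathcal B_ju+\bar d_j+w,\qquad y=\xi+v,\qquad t\in[t_j,t_{j+1}),\tag{1}$$

where

$$\mathcal A_j=\begin{bmatrix}A_j&E\\ C&0\end{bmatrix},\qquad \mathcal B_j=\begin{bmatrix}B_{1,j}\\0\end{bmatrix}.\tag{2}$$

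The DM observes $y$. The signals $v$ and $w$, absent from [1], are arbitrary measurable functions with $\|v(t)\|\le\varepsilon_v$ and $\|w(t)\|\le\varepsilon_w$. We call $\theta=(\mathcal A,\mathcal B,\bar d)$ a *mode*, and write $\sigma(t)=j$ on $[t_j,t_{j+1})$. The block form (2) is not needed for the results of Section III.

Fix $Q\succ0$ and $R\succ0$. The optimal gain of a stabilizable pair is $K^\star=R^{-1}\mathcal B^\top P$, where $P\succ0$ solves

$$\mathcal A^\top P+P\mathcal A+Q-P\mathcal BR^{-1}\mathcal B^\top P=0.\tag{3}$$

The stabilizable pairs form an open set, on which $P$ and $K^\star$ are real analytic. This follows from the implicit function theorem, because the derivative of (3) in $P$ is the Lyapunov operator of the Hurwitz matrix $\mathcal A-\mathcal BK^\star$.

**Assumption 1.** The modes lie in a compact set $\Theta$, all of whose pairs are stabilizable. The DM knows a number $\bar K\ge1+\max_\Theta\|K^\star\|$ and an affine space $\mathcal G$ containing $[\mathcal A\ \mathcal B]$ for every mode in $\Theta$.

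The space $\mathcal G$ records any known structure and may be the whole matrix space. Let $\mathcal G_0=\mathcal G-\mathcal G$ be its direction space.

**Definition 1.** The *concealment index* $\nu$ is the smallest positive integer such that, for every mode in $\Theta$,

$$[\Delta\ \ 0]\in\mathcal G_0\ \text{ and }\ \Delta\mathcal A^k\mathcal B=0\ \ (0\le k<\nu)\quad\Longrightarrow\quad\Delta=0.$$

**Assumption 2.** The concealment index is finite.

Controllability of all modes is sufficient. If $\mathcal G$ is the whole space, then $\nu$ is the largest controllability index in $\Theta$.

### B. The informed benchmark

An informed DM applies the policy that [1] aims to learn, with no delay and no noise. With $F_j=\mathcal A_j-\mathcal B_jK_j^\star$, its trajectory satisfies

$$\dot\xi^\star=F_{\sigma(t)}\xi^\star+\bar d_{\sigma(t)},\qquad \xi^\star(0)=\xi(0).\tag{4}$$

The reference of mode $j$ is $\xi_j^r=-F_j^{-1}\bar d_j$. Put $\Delta_r=\sup_j\|\xi_{j+1}^r-\xi_j^r\|$, and let $\Phi(t,s)$ be the transition matrix of $F_{\sigma(t)}$.

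**Assumption 3.** There are $J_0\ge1$ and $\omega,M,\lambda>0$ such that, for all $t\ge s\ge0$,

$$\#\{j\ge1:t_j\in[s,t]\}\le J_0+(t-s)/\omega,\tag{5}$$

$$\|\Phi(t,s)\|\le Me^{-\lambda(t-s)}.\tag{6}$$

Suppose that $P(\theta)\preceq\mu P(\theta')$ and $Q\succeq2\gamma P(\theta)$ for all $\theta,\theta'\in\Theta$, with $\gamma>0$. Then $x^\top P_jx$ decays at rate $2\gamma$ in mode $j$ and grows by at most a factor $\mu$ at a switch. As in [18], (5) therefore implies (6) whenever $\omega>\ln\mu/(2\gamma)$.

**Remark 1.** The hypothesis $\lambda_{\max}((F_j+F_j^\top)/2)\le-\gamma_j<0$ of [1] implies (6), with $M=1$ and $\lambda=\min_j\gamma_j$. However, it cannot hold for (2) when $n_z\ge1$, because the last diagonal entry of $F_j$ is zero. Assumption 3 does cover this model.

## III. MULTI-RATE OFF-POLICY MITIGATION

The gain estimated from a window of length $h$ is available after a delay of order $h$. For $w=0$, our bound on its error is of order $\varepsilon_v/h^{\nu+1}$. Balancing these two terms gives only $\varepsilon_v^{1/(\nu+2)}$. We therefore use short windows to react to a switch, and longer ones to refine the gain.

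### A. Off-policy mitigation method

Choose $h,a\in(0,1]$, $\vartheta\in[1,3/2]$, and an integer $\Lambda\ge\Lambda_0$, where $\Lambda_0$ is given by Lemma 1. Let $L$ be the largest integer with $h\Lambda^L\le1$, and set

$$h_i=h\Lambda^i,\qquad \rho_i=\Lambda^{-\vartheta i},\qquad i=0,\dots,L.$$

A *window of level $i$* is an interval $[\tau,\tau+h_i]$ with $\tau\in\{0,h_i,2h_i,\dots\}$. Define $p:\mathbb R\to\mathbb R^m$ by

$$p_r(t)=\sum_{k=1}^{q+1}\sin\big(2\pi[(r-1)(q+1)+k]\,t\big),\qquad r=1,\dots,m.$$

The DM applies

$$u=-K(t)y+e_0(t),\qquad e_0(t)=a\sum_{i=0}^L\rho_i\,p(t/h_i).\tag{7}$$

The first lemma shows that the levels of $e_0$ do not cancel one another. For a matrix polynomial $N(\zeta)=\sum_{l=0}^qN_l\zeta^l$ with $m$ columns, let $|N|$ be the largest norm of a column of any $N_l$.

**Lemma 1.** There are an integer $\Lambda_0\ge4$ and functions $\phi_{l,r}\in C_c^\infty(0,1)$, $0\le l\le q$, $1\le r\le m$, depending only on $q$ and $m$, with the following property. If $\Lambda\ge\Lambda_0$, $[\tau,\tau+h_i]$ is a window of level $i$, and $U(s)=e_0(\tau+h_is)$, then for every such $N$,

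$$\max_{l,r}\Big\|\int_0^1\phi_{l,r}\,N(\partial)U'\,ds\Big\|\ge\tfrac12a\rho_i|N|.$$

*Proof.* The functions $\partial^{l+1}p_r$ are linearly independent on $(0,1)$. Indeed, different $p_r$ have disjoint frequencies, and a nonzero polynomial of degree at most $q$ cannot vanish at the $q+1$ frequencies of one $p_r$. Choose the $\phi_{l,r}$ biorthogonal to these functions. Then $\int\phi_{l,r}N(\partial)p'$ is column $r$ of $N_l$.

Write $U=a\sum_k\rho_kU_k$, where $U_k(s)=p(\tau/h_k+\Lambda^{i-k}s)$. By periodicity, $U_i=p$. For $k\ne i$, integrate by parts to move all derivatives onto $\phi_{l,r}$. If $k<i$, integrate by parts twice more, using that $p$ has a bounded second primitive. This gives

$$\Big\|\int_0^1\phi_{l,r}N(\partial)U_k'\,ds\Big\|\le c_0|N|\min\{1,\Lambda^{2(k-i)}\},$$

where $c_0$ depends only on $q$ and $m$. The terms with $k\neq i$ therefore contribute at most

$$c_0a\rho_i|N|\sum_{k\ge1}\big(\Lambda^{-\vartheta k}+\Lambda^{-(2-\vartheta)k}\big)\le\frac{2c_0\,a\rho_i|N|}{\sqrt\Lambda-1}.$$

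This is at most $a\rho_i|N|/2$ for $\Lambda$ large enough. ∎

We next define the estimate from a window $I=[\tau,\tau+h_i]$. Let $\|f\|_I^2=h_i^{-1}\int_I\|f\|^2dt$. Let $\Pi$ subtract from a function its best affine approximation in this norm, which removes the unknown offset $\bar d_j$. Compute

$$Z=\Pi\int_\tau^{\,\cdot}\begin{bmatrix}y\\u\end{bmatrix}dt,\qquad \hat G=\arg\min_{G\in\mathcal G}\|\Pi y-GZ\|_I.\tag{8}$$

Let $\hat K_i$ be the optimal gain of the pair $\hat G$. If the minimizer is not unique, or the pair is not stabilizable, or its gain has norm above $\bar K$, set $\hat K_i=0$.

**Lemma 2.** Under Assumptions 1 and 2, there is $\kappa\ge1$, depending only on $\Theta,\mathcal G,\bar K,Q,R$, with the following property. Suppose that

$$\kappa(\varepsilon_v+h_i\varepsilon_w)\le a\rho_i^2h_i^{\nu+1},\qquad i=0,\dots,L.\tag{9}$$

If the mode and the applied gain $K$ are constant on a window of level $i$, and $\|K\|\le\bar K$, then $\|\hat K_i-K^\star\|\le\rho_i$. This holds for any state at the start of the window, and $K$ need not be stabilizing.

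*Proof.* Put $G=[\mathcal A\ \mathcal B]$, $F=\mathcal A-\mathcal BK$, and $\eta=\varepsilon_v+h_i\varepsilon_w$. Let $\bar\xi$ solve $\dot{\bar\xi}=F\bar\xi+\mathcal Be_0+\bar d$ with $\bar\xi(\tau)=\xi(\tau)$, and put $\bar u=-K\bar\xi+e_0$. Let $\bar Z$ be the regressor in (8) formed from $(\bar\xi,\bar u)$. The difference $\xi-\bar\xi$ is driven by $w-\mathcal BKv$, and $h_i\le1$. Hence $\|y-\bar\xi\|+\|u-\bar u\|\le c\eta$ on $I$, and $\|Z-\bar Z\|_I\le ch_i\eta$.

We first bound $\bar Z$ from below. Take $D=[D_1\ D_2]\in\mathcal G_0$ and set $H=D_1-D_2K$. On $[0,1]$, define

$$X(s)=\bar\xi(\tau+h_is),\qquad U(s)=e_0(\tau+h_is),\qquad f(s)=\int_0^s(HX+D_2U).$$

Then $\|D\bar Z\|_I=h_i\|\Pi f\|_{L^2(0,1)}$ and $(\partial-h_iF)X'=h_i\mathcal BU'$. Let $\chi$ be the characteristic polynomial of $h_iF$. Applying the adjugate of $\partial-h_iF$ gives

$$\chi(\partial)f''=N(\partial)U',\qquad N(\zeta)=\chi(\zeta)D_2+h_iH\operatorname{adj}(\zeta I-h_iF)\mathcal B.$$

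Multiply by $\phi_{l,r}$ and integrate by parts. Since $f''=(\Pi f)''$ and $\chi$ has bounded coefficients, Lemma 1 yields

$$a\rho_i|N|\le c\|\Pi f\|_{L^2(0,1)}.$$

The expansion of $N/\chi$ at infinity is $D_2+\sum_{k\ge0}h_i^{k+1}HF^k\mathcal B\,\zeta^{-k-1}$. Because $\chi$ is monic with bounded coefficients, the first $\nu+1$ coefficients of this expansion are at most $c|N|$. Thus

$$h_i^\nu\Big(\|D_2\|+\sum_{k<\nu}\|HF^k\mathcal B\|\Big)\le c|N|.$$

Suppose the expression in parentheses vanishes. Then $D_2=0$, and $D_1$ annihilates the range of $[\mathcal B,\dots,F^{\nu-1}\mathcal B]$. This range equals that of $[\mathcal B,\dots,\mathcal A^{\nu-1}\mathcal B]$, so $D=0$ by Definition 1. By compactness of $\Theta$ and of the ball $\|K\|\le\bar K$, the expression is at least $\|D\|/c$.

Combining these estimates gives $\|D\bar Z\|_I\ge c^{-1}a\rho_ih_i^{\nu+1}\|D\|$. For large $\kappa$, condition (9) absorbs the error $Z-\bar Z$, so

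$$\|DZ\|_I\ge c^{-1}a\rho_ih_i^{\nu+1}\|D\|\qquad\text{for all }D\in\mathcal G_0.\tag{10}$$

In particular, the minimizer in (8) is unique.

Integrating (1) gives $\Pi y=GZ+\Pi\varrho$, where $\varrho=v+\int_\tau^{\,\cdot}(w-\mathcal Av)$ and $\|\varrho\|_I\le c\eta$. Hence $(\hat G-G)Z$ is the orthogonal projection of $\Pi\varrho$ onto $\mathcal G_0Z$. By (9) and (10), $\|\hat G-G\|\le c\rho_i/\kappa$.

The optimal gain is defined and Lipschitz on a neighborhood of the compact set of pairs in $\Theta$. For large $\kappa$, the gain of $\hat G$ is therefore within $\rho_i\le1$ of $K^\star$. Its norm is then at most $\bar K$, so it equals $\hat K_i$. ∎

Lemma 2 requires a constant gain on the window. The algorithm accordingly changes its gain only when an estimate contradicts it.

---

**Algorithm 1: Multi-rate off-policy mitigation**

Initialize $K=0$ and apply (7). At each time $t=h,2h,\dots$:

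1. Let $\ell(t)$ be the largest $i\le L$ such that $t$ is a multiple of $h_i$ and the applied gain was constant on $[t-h_i,t)$.
2. For $i=\ell(t),\ell(t)-1,\dots,0$, in this order, perform the *test of level $i$*: compute $\hat K_i$ from $[t-h_i,t]$, and set $K\leftarrow\hat K_i$ if $\|K-\hat K_i\|>2\rho_i$.
3. Apply the resulting gain on $[t,t+h)$.

---

The gain is constant on each window of level $0$, so $\ell(t)$ is well defined. Also $\|K(t)\|\le\bar K$ at all times, so the closed-loop solution exists for all $t\ge0$. Windows that contain a switch are not discarded, and their estimates may be wrong.

### B. Convergence analysis

Define

$$S=\sum_{i=0}^Lh_i\rho_i,\qquad \delta=\Big(1+J_0+\frac1\omega\Big)S.$$

We have $S\le2h$ for $\vartheta=3/2$, and $S=(L+1)h$ for $\vartheta=1$.

**Theorem 1.** Suppose that Assumptions 1–3 hold, and fix $\alpha\in(0,\lambda)$. There are $c,\delta_0>0$ such that, if (9) holds and $\delta\le\delta_0$, Algorithm 1 has the following properties for every initial state and all admissible $v,w$.

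i) For all $j$ and $0\le i\le L$,
$$\|K(t)-K_j^\star\|\le3\rho_i\qquad\text{for }t_j+4h_i\le t<t_{j+1}.$$

ii) For all $t\ge0$,
$$\|\xi(t)-\xi^\star(t)\|\le c\delta\big(1+e^{-\alpha t}\|\xi(0)\|\big).$$

iii) For all $t\ge0$,
$$\|\xi(t)-\xi^r_{\sigma(t)}\|\le(M+c\delta)e^{-\alpha t}\|\xi(0)-\xi_0^r\|+M\Delta_r\Big(J_0+\frac1{\lambda\omega}\Big)+c\delta.$$

*Proof.* Write $\Gamma(t)=\|K(t)-K^\star_{\sigma(t)}\|$.

i) Fix $j$ and consider only times in $[t_j,t_{j+1})$. Call a test of level $i$ at time $t$ *clean* if $t-h_i\ge t_j$. Lemma 2 and the triangle inequality give three facts about a clean test.

- If the gain error before the test is at most $\rho_i$, there is no replacement.
- A replacement makes the error at most $\rho_i$. Hence the test never increases the error.
- The error after the test is at most $3\rho_i$.

Call an update time $t$ an *$i$-time* if $\ell(t)\ge i$ and $t\ge t_j+h_i$. At an $i$-time, the tests of levels $i,\dots,0$ are clean and are executed last, so $\Gamma(t)\le3\rho_i$. At a later update that is not an $i$-time, only levels below $i$ are tested, and all these tests are clean. Hence $\Gamma\le3\rho_i$ from the first $i$-time until $t_{j+1}$.

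It remains to show that an $i$-time occurs by $t_j+4h_i$ whenever $t_j+4h_i<t_{j+1}$. We use induction on $i$. A $0$-time occurs before $t_j+2h$.

Let $i\ge1$, and suppose that no $i$-time occurs by $t_j+4h_i$. Let $\tau$ be the first multiple of $h_i$ with $\tau\ge t_j+h_i$, so that $\tau+2h_i<t_j+4h_i$. Since $4h_{i-1}\le h_i$, the induction hypothesis gives $\Gamma\le3\rho_{i-1}$ from time $\tau$ on.

In $(\tau,\tau+2h_i]$, only levels up to $i-1$ are tested, and all these tests are clean. Levels $k\le i-2$ make no replacement, because $3\rho_{i-1}\le\rho_k$. Level $i-1$ makes at most one, because the error is at most $\rho_{i-1}$ afterwards. The gain is thus constant on $[\tau,\tau+h_i)$ or on $[\tau+h_i,\tau+2h_i)$. The right endpoint of that interval is an $i$-time, a contradiction.

ii) Consider an interval of length at most one that contains no switch in its interior. By i) and $\Gamma\le2\bar K$, the integral of $\Gamma$ over it is at most

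$$8\bar Kh+\sum_{i<L}12h_{i+1}\rho_i+3\rho_L\le cS,$$

where we used $\Lambda h_L>1$. By (5), an interval $I$ of length at most one splits into at most $1+J_0+1/\omega$ such pieces. Therefore

$$\int_I\Gamma\,dt\le c\delta.\tag{11}$$

Subtracting (4) from (1) gives

$$\xi(t)-\xi^\star(t)=\int_0^t\Phi(t,s)\big[\mathcal B_\sigma e_0+(w-\mathcal B_\sigma Kv)+\mathcal B_\sigma(K_\sigma^\star-K)\xi\big]\,ds.$$

We bound the three terms in turn.

The signal $e_0$ has a primitive bounded by $cS$. Split $[0,t]$ into the intervals $[t-k-1,t-k]\cap[0,t]$, $k\geq 0$, and split these at the switches. Integration by parts and (6) bound the contribution of each piece by $cSe^{-\lambda k}$. The first term is thus at most $c\delta$.

Condition (9) with $i=0$ gives $\varepsilon_v,\varepsilon_w\le h\le S$. The second term is thus at most $c\delta$.

For the third term, put

$$W(t)=1+e^{-\alpha t}\|\xi(0)\|,\qquad Y(t)=\max_{s\le t}\frac{\|\xi(s)-\xi^\star(s)\|}{W(s)}.$$

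By (6), $\|\xi^\star(s)\|\le cW(s)$. Also $W(s)\le e^{\alpha(t-s)}W(t)$ for $s\le t$. By (11), the third term is at most

$$c(1+Y(t))W(t)\int_0^te^{-(\lambda-\alpha)(t-s)}\Gamma(s)\,ds\le c\delta(1+Y(t))W(t).$$

Since $Y$ is nondecreasing and $W\ge1$, we obtain $Y(t)\le c\delta(1+Y(t))$. If $c\delta_0\le1/2$, then $Y(t)\le2c\delta$.

iii) The informed trajectory satisfies

$$\xi^\star(t)-\xi_{\sigma(t)}^r=\Phi(t,0)(\xi(0)-\xi_0^r)+\sum_{0<t_j\le t}\Phi(t,t_j)(\xi_{j-1}^r-\xi_j^r).$$

By (5),

$$\sum_{0<t_j\le t}e^{-\lambda(t-t_j)}\le\int_0^\infty\lambda e^{-\lambda s}\Big(J_0+\frac s\omega\Big)ds=J_0+\frac1{\lambda\omega}.$$

Combine this with (6), ii), and the boundedness of $\xi_0^r$ on $\Theta$. ∎

Part iii) has the form of the estimate in [1]. As $\delta\to0$, its constants approach those of the bound just derived for the informed DM. With exact data, one level suffices and the probing can fade.

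**Corollary 1.** Let Assumptions 1–3 hold and $\varepsilon_v=\varepsilon_w=0$. Use only level $0$, always replace $K$ by $\hat K_0$, and take $e_0(t)=ae^{-kh}p(t/h)$ on $[kh,(k+1)h)$. If $\delta=(1+J_0+1/\omega)h\le\delta_0$, then $K(t)=K_j^\star$ on $[t_j+2h,t_{j+1})$, and ii) and iii) hold. If there is a last switch $t_J$, then $\xi(t)\to\xi_J^r$ exponentially.

*Proof.* The proof of Lemma 2 applies on each window, with that window's amplitude and $\eta=0$. Every estimate from a single-mode window is therefore exact, which gives the first claim and (11). Since $p$ has zero mean, $e_0$ has a primitive bounded by $ch$, so the proofs of ii) and iii) are unchanged. After $t_J+2h$, the error $\xi-\xi_J^r$ obeys a Hurwitz system with an exponentially decaying input. ∎

Thus, without noise, every $\omega>0$ for which the informed loop satisfies (6) is admissible, provided that $h$ is small. In Corollary 1, Assumption 2 serves only to make the minimizer in (8) unique. It can be replaced by a rank hypothesis on the data, as in [1].

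**Remark 2.** In Theorem 1, probing does not stop. We have $u+K_\sigma^\star\xi=(K_\sigma^\star-K)\xi+e_0-Kv$, with $\|e_0\|\le ca$ and $\varepsilon_v\le a$. Hence ii) and (11) give

$$\int_0^T\|u+K_\sigma^\star\xi\|^2dt\le c(1+\|\xi(0)\|^2)(a^2+\delta)(1+T).$$

We do not claim that this bound on the excess cost is optimal.

### C. Limits of mitigation

A *causal controller* is any deterministic rule that produces a locally integrable input from the past of $y$, and for which the closed loop has a unique solution. It may be nonlinear and time-varying, and its inputs may be arbitrarily large.

The next assumption says that the insider has a change that is slow to appear in the data but alters the optimal action.

**Assumption 4.** There are a mode $\theta_0=(\mathcal A,\mathcal B,\bar d)$ with gain $K_0^\star$ and reference $\xi^r$, a matrix $\Delta$, and a subspace $\mathcal D\supseteq\operatorname{range}\Delta$ such that:

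i) $\Delta\mathcal A^k\mathcal B=0$ for $0\le k\le\nu-2$.

ii) $\mathcal D+\mathcal N=\mathbb R^q$, where $\mathcal N=\bigcap_{0\le k\le\nu-3}\ker(\Delta\mathcal A^k)$. For $\nu=2$, this means $\mathcal N=\mathbb R^q$.

iii) For all small $d'\in\mathcal D$, the modes $(\mathcal A,\mathcal B,\bar d+d')$ and $(\mathcal A+\Delta,\mathcal B,\bar d-\Delta\xi^r+d')$ lie in $\Theta$.

iv) $g:=\mathcal B(K_0^\star-K_\Delta^\star)\xi^r\ne0$, where $K_\Delta^\star$ is the optimal gain of $(\mathcal A+\Delta,\mathcal B)$.

Put

$$\varepsilon_*=\varepsilon_v^{1/(\nu+1)}+\varepsilon_w^{1/\nu}.$$

**Theorem 2.** Suppose that Assumptions 1, 2 and 4 hold, with $\nu\ge2$. There is $c_*>0$ such that the following holds for all sufficiently small $\varepsilon_*$, every $t_1>0$, and every causal controller. Starting from $\xi(0)=\xi^r$ in mode $\theta_0$, there are admissible $v,w$ and a mode signal with at most one switch, at $t_1$, for which

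$$\sup_{t\ge t_1}\|\xi(t)-\xi^\star(t)\|\ge c_*\varepsilon_*.$$

The controller may depend on $t_1$, $\theta_0$ and $\Delta$.

*Proof.* Let $T=c'\max\{\varepsilon_v^{1/(\nu+1)},\varepsilon_w^{1/\nu}\}$, where $c'>0$ is fixed below. The constants in $O(\cdot)$ depend only on the data in Assumption 4.

Run the system in mode $\theta_0$ without noise until $t_1$, and put $\xi_1=\xi(t_1)$. The informed state stays at $\xi^r$ during this time. If $\|\xi_1-\xi^r\|>T$, we are done, so assume otherwise. By Assumption 4-ii), there is $d'\in\mathcal D$ such that

$$n_0:=\mathcal A(\xi_1-\xi^r)+d'\in\mathcal N,\qquad \|d'\|+\|n_0\|=O(T).$$

For small $T$, Assumption 4-iii) places both of the following modes in $\Theta$:

$$\theta^{\rm I}=(\mathcal A,\mathcal B,\bar d+d'),\qquad \theta^{\rm II}=(\mathcal A+\Delta,\mathcal B,\bar d+d'-\Delta\xi_1).$$

We compare them on $[t_1,t_1+T]$.

*First scenario.* The insider switches to $\theta^{\rm I}$, and there is no noise. Let $\xi^{\rm I}$ and $u$ be the resulting state and input. The informed state is $\xi^r+O(T^2)$. If $\xi^{\rm I}$ is ever farther than $T$ from it, we are done. Otherwise, $\hat\xi=\xi^{\rm I}-\xi_1$ is $O(T)$ and satisfies

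$$\dot{\hat\xi}=\mathcal A\hat\xi+\mathcal B(u+K_0^\star\xi^r)+n_0,\qquad \hat\xi(t_1)=0.$$

Set $f_k=\Delta\mathcal A^k\hat\xi$. By Assumption 4-i) and $n_0\in\mathcal N$,

$$\dot f_k=f_{k+1}\quad(k\le\nu-3),\qquad \dot f_{\nu-2}=f_{\nu-1}+\Delta\mathcal A^{\nu-2}n_0=O(T).$$

The input does not appear in these equations, and all $f_k$ vanish at $t_1$. Integrating $\nu-1$ times gives $\Delta\hat\xi=O(T^\nu)$.

*Second scenario.* The insider switches to $\theta^{\rm II}$. Under the same input $u$, the difference $\tilde\xi=\xi^{\rm II}-\xi^{\rm I}$ satisfies

$$\dot{\tilde\xi}=(\mathcal A+\Delta)\tilde\xi+\Delta\hat\xi+w,\qquad \tilde\xi(t_1)=0.$$

If $T=c'\varepsilon_w^{1/\nu}$, take $w=-\Delta\hat\xi$ and $v=0$. Then $\tilde\xi=0$. Otherwise take $w=0$ and $v=-\tilde\xi$, which is $O(T^{\nu+1})$. In both cases the noise is admissible if $c'$ is small enough, and $y=\xi^{\rm I}$. The controller therefore does apply the same input $u$.

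In the second scenario, the informed state satisfies

$$\tfrac{d}{dt}(\xi^\star-\xi^r)=(\mathcal A+\Delta-\mathcal BK_\Delta^\star)(\xi^\star-\xi^r)+g+d'-\Delta(\xi_1-\xi^r).$$

Hence it equals $\xi^r+Tg+O(T^2)$ at time $t_1+T$. At that time the two informed states differ by $Tg+O(T^2)$, while the two actual states differ by $O(T^{\nu+1})$. For small $T$, the deviation in one of the scenarios is at least $T\|g\|/3$. Since $T\ge c'\varepsilon_*/2$, the claim follows. ∎

Fix $r_0\ge\max_\Theta\|\xi^r\|$ and define the minimax deviation

$$\mathcal E(\varepsilon_v,\varepsilon_w)=\inf_{\text{causal controllers}}\ \sup\ \|\xi(t)-\xi^\star(t)\|.$$

The supremum is over $t\ge0$, initial states with $\|\xi(0)\|\le r_0$, admissible noises, and all mode signals in $\Theta$ that satisfy (5).

**Corollary 2.** Suppose that Assumptions 1, 2 and 4 hold with $\nu\ge2$, and that (6) holds with common $M,\lambda$ for all mode signals satisfying (5). For all sufficiently small $\varepsilon_*>0$,

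$$c^{-1}\varepsilon_*\le\mathcal E(\varepsilon_v,\varepsilon_w)\le c\,\varepsilon_*\qquad\text{if }\nu\ge3\text{ or }\varepsilon_w\le\varepsilon_v.$$

In the remaining case, the same bounds hold with an extra factor $\ln(1/\varepsilon_*)$ on the right. The upper bounds do not need Assumption 4, and Algorithm 1 attains them for any fixed $a$. Here $c$ also depends on $a,J_0,\omega,r_0$.

*Proof.* A signal with one switch satisfies (5), so Theorem 2 gives the lower bound. For the upper bound, take

$$h=\max\big\{(2\kappa\varepsilon_v/a)^{1/(\nu+1)},\ (2\kappa\varepsilon_w/a)^{1/\nu}\big\}.$$

With $\vartheta=3/2$, the right side of (9) is $ah^3h_i^{\nu-2}$. This is at least $ah^{\nu+1}\ge2\kappa\varepsilon_v$, which proves (9) when $\varepsilon_w\le\varepsilon_v$. If $\nu\ge3$, it is also at least $ah^\nu h_i\ge2\kappa h_i\varepsilon_w$, which again proves (9). In both cases $S\le2h$.

In the remaining case $\nu=2$, take $\vartheta=1$. The right side of (9) is $ah^2h_i$, which is at least both $2\kappa\varepsilon_v$ and $2\kappa h_i\varepsilon_w$. Here $S=(L+1)h\le ch\ln(1/h)$. In each case, apply Theorem 1-ii). ∎

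This tuning uses the noise bounds and the class constants $\nu$ and $\kappa$. It uses neither the active mode nor the switching instants.

## IV. CASE STUDIES

We now verify Assumption 4 for two classes of models from [1]. Fix a mode, and let $F=\mathcal A-\mathcal BK^\star$. For a vector $\psi$, let $\operatorname{rd}(\psi)$ be the least $k\ge1$ with $\psi^\top F^{k-1}\mathcal B\ne0$, and let $\operatorname{lc}(\psi)$ be this nonzero row. Replacing $F$ by $\mathcal A$ changes neither quantity.

**Lemma 3.** Let $\operatorname{rd}(\psi)$ and $\operatorname{rd}(Pb)$ be finite. Suppose that the derivative of $K^\star$ with respect to $\mathcal A$ in the direction $b\psi^\top$ vanishes. Then $\operatorname{lc}(\psi)$ and $\operatorname{lc}(Pb)$ are parallel, and $\operatorname{rd}(\psi)+\operatorname{rd}(Pb)$ is odd.

*Proof.* Put $\psi_b=Pb$. Differentiating (3) gives

$$F^\top P'+P'F+\psi\psi_b^\top+\psi_b\psi^\top=0,$$

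and the hypothesis means $P'\mathcal B=0$. Let $X(\zeta)=(\zeta I-F)^{-1}\mathcal B$, so that $FX=\zeta X-\mathcal B$. Multiply the equation by $X(-\zeta)^\top$ on the left and by $X(\zeta)$ on the right. The terms containing $P'$ cancel, leaving

$$X(-\zeta)^\top(\psi\psi_b^\top+\psi_b\psi^\top)X(\zeta)=0.$$

The leading coefficient at infinity gives

$$(-1)^{\operatorname{rd}(\psi)}\operatorname{lc}(\psi)^\top\operatorname{lc}(\psi_b)+(-1)^{\operatorname{rd}(\psi_b)}\operatorname{lc}(\psi_b)^\top\operatorname{lc}(\psi)=0.$$

The two rank-one matrices have the same range, so the rows are parallel. The two products are then equal and nonzero, so the signs are opposite. ∎

### A. Unknown physical dynamics

**Proposition 1.** Consider (2) with $E=0$, $n\ge3$ and $n_z\ge1$. Let $\mathcal G$ fix $C$ and the zero blocks, leaving $(A,B_1)$ free. Let Assumption 1 hold, with every pair $(A,B_1)$ in $\Theta$ controllable. Then $\nu$ is the largest controllability index of these pairs. If $\nu\ge2$ and this index is attained at an interior point of $\Theta$ relative to $\mathcal G\times\mathbb R^q$, then Assumption 4 holds.

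*Proof.* The upper block of $\mathcal A^k\mathcal B$ is $A^kB_1$, which gives the formula for $\nu$.

Work at the interior point. The Hautus test shows that $(\mathcal A,\mathcal B)$ is controllable: use controllability of $(A,B_1)$ at nonzero eigenvalues and stabilizability at zero. The test at zero also gives $n_z\le\operatorname{rank}\mathcal B$.

Let $\mathcal D=\mathbb R^n\times\{0\}$, and choose $\psi\in\mathcal D$ with $\operatorname{rd}(\psi)=\nu$. For $b\in\mathcal D$, every multiple $\Delta$ of $b\psi^\top$ satisfies Assumption 4-i). It also satisfies 4-ii), because $\{0\}\times\mathbb R^{n_z}\subseteq\mathcal N$. We now find $b\in\mathcal D$ for which the conclusion of Lemma 3 fails.

If $\operatorname{rank}\mathcal B\ge2$, take $b$ in the range of $\mathcal B$. The row $b^\top P\mathcal B$ then ranges over a space of dimension at least two. It can be chosen nonzero and not parallel to $\operatorname{lc}(\psi)$.

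If $\operatorname{rank}\mathcal B=1$, then $n_z=1$ and $q\ge4$. The subspaces $\{\psi':\operatorname{rd}(\psi')\ge k\}$, $1\le k\le q+1$, form a complete flag. On the hyperplane $P\mathcal D$, the function $\operatorname{rd}$ therefore takes $q-1$ of the values $1,\dots,q$. Both parities occur, so we can make $\operatorname{rd}(\psi)+\operatorname{rd}(Pb)$ even.

By Lemma 3, $K_\Delta^\star\ne K_0^\star$ for a small multiple $\Delta$ of $b\psi^\top$. The columns of the difference lie in the range of $R^{-1}\mathcal B^\top$, so $\mathcal B(K_0^\star-K_\Delta^\star)\ne0$. As $\bar d$ varies in an open set, so does $\xi^r$. A small change of $\bar d$ thus gives 4-iv), and 4-iii) holds because the point is interior. ∎

### B. Lane change

In the lane-change model of [1], $x_1$ is the gap, and $x_2$ and $x_3$ are the speeds of the DM and the insider. With $E=0$ and a desired gap $x_d\ne0$,

$$\mathcal A=\begin{bmatrix}0&1&-1&0\\0&0&0&0\\\beta_1&\beta_2&\beta_3&0\\1&0&0&0\end{bmatrix},\qquad \mathcal B=\begin{bmatrix}0\\1\\0\\0\end{bmatrix},\qquad \bar d=\begin{bmatrix}0\\0\\d\\-x_d\end{bmatrix}.$$

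Only the insider's policy $(\beta_1,\beta_2,\beta_3,d)$ is unknown, and $\mathcal G$ leaves only $\beta$ free. Put $\varpi=\beta_1+\beta_2(\beta_2+\beta_3)$.

**Proposition 2.** Let $Q$ be diagonal. Let $\Theta$ be a compact set of policies with nonempty interior in $\mathbb R^4$, on which $\beta_2>0$, $\beta_2+\beta_3<0$ and $\varpi\ne0$. Then all modes are stabilizable, $\nu=3$, and Assumption 4 holds.

*Proof.* By the Hautus test, the only possible uncontrollable eigenvalue is $\beta_2+\beta_3$. The physical parts of $\mathcal B$, $\mathcal A\mathcal B$ and $\mathcal A^2\mathcal B$ are

$$(0,1,0),\qquad(1,0,\beta_2),\qquad(-\beta_2,0,\beta_1+\beta_2\beta_3).$$

They span $\mathbb R^3$ because $\varpi\ne0$. Hence $\nu=3$.

Take $\psi=(-\beta_2,0,1,0)^\top$, $b=(0,0,1,0)^\top$, and $\mathcal D=\operatorname{span}\{b\}$. Then $\operatorname{rd}(\psi)=3$ and $\psi^\top b=1$. Every nonzero multiple of $b\psi^\top$ therefore satisfies Assumptions 4-i) and 4-ii).

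Write $K^\star=(k_1,\dots,k_4)$. The entry $k_3$ is analytic on the half-space $\beta_2+\beta_3<0$, and we claim that it is not identically zero. At $\beta_1=\beta_2=0$, the state $x_3$ evolves autonomously and drives a triple integrator with state $(x_1,x_2,z)$. Let $B_0$, $P_0$ and $F_0$ be the input matrix, Riccati solution and optimal closed-loop matrix of that triple integrator. The off-diagonal block of (3) gives

$$Rk_3=(1,0,0)\,P_0(F_0+\beta_3I)^{-1}B_0.$$

This is not identically zero in $\beta_3$, since $P_0\succ0$ and $(F_0,B_0)$ is controllable.

We can therefore choose an interior mode with $k_3\ne0$. There $b^\top P\mathcal B=Rk_3$, so $\operatorname{rd}(Pb)=1$. By Lemma 3, the derivative $K'$ in the direction $b\psi^\top$ is nonzero.

The $(4,4)$ and $(2,2)$ entries of (3) are

$$Rk_4^2=Q_{44},\qquad Rk_2^2=Q_{22}+2R(k_1+\beta_2k_3).$$

The direction $b\psi^\top$ leaves $\beta_2$ fixed. Hence $k_4'=0$ and $k_2k_2'=k_1'+\beta_2k_3'$.

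The reference has the form $\xi^r=(x_d,\bar v,\bar v,z^r)$, where $\beta_1x_d+(\beta_2+\beta_3)\bar v+d=0$. Thus

$$K'\xi^r=k_1'x_d+(k_2'+k_3')\bar v.$$

Suppose this vanished for all $d$ in an interval. Then $k_1'=0$ and $k_3'=-k_2'$, so $(k_2+\beta_2)k_2'=0$. Since $k_2=P_{22}/R>0$ and $\beta_2>0$, we would have $K'=0$, a contradiction.

So $K'\xi^r\ne0$ at some interior mode. A small multiple of $b\psi^\top$ then satisfies 4-iii) and 4-iv). ∎

The three modes simulated in [1] have $\beta_2>0$, $\beta_2+\beta_3<0$, and $\varpi\approx0.084$, $-0.198$ and $-0.225$. Proposition 2 applies to a union of small closed balls around them. For diagonal $Q$, $\omega>\ln\mu/(2\gamma)$ and small noise, Corollary 2 shows that the minimax deviation of the full state is of exact order

$$\varepsilon_v^{1/4}+\varepsilon_w^{1/3}.$$

## V. CONCLUDING REMARKS

We have extended the guarantee of [1] to noisy data and persistent switching, using a scheme that learns at several rates. Under Assumptions 1–4 and for $\nu\ge3$, its distance from the informed trajectory has the best possible order as the noise vanishes. The constants are not optimized, and we have not tested the scheme numerically. Open questions include the logarithmic gap for $\nu=2$ with $\varepsilon_w>\varepsilon_v$, the sharp rate for $\nu=1$, and the least probing energy compatible with the optimal deviation.

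## REFERENCES

[1] G. Xu, K. Chen, Z.-P. Jiang, T. Parisini, and A. A. Malikopoulos, "Adaptive mitigation of insider threats via off-policy learning," arXiv:2603.29594, 2026.

[2] Y. Jiang and Z.-P. Jiang, "Computational adaptive optimal control for continuous-time linear systems with completely unknown dynamics," *Automatica*, vol. 48, 2012.

[3] M. Rotulo, C. De Persis, and P. Tesi, "Online learning of data-driven controllers for unknown switched linear systems," *Automatica*, vol. 145, 2022.

[4] W. Liu et al., "Robust control of unknown switched linear systems from noisy data," arXiv:2311.11300, 2023.

[5] J. Eising, S. Liu, S. Martínez, and J. Cortés, "Data-driven mode detection and stabilization of unknown switched linear systems," arXiv:2303.11489, 2023.

[6] J. Abbaszadeh Chekan, S. R. Etesami, and C. Langbort, "Regret-guaranteed safe switching: LQR setting with unknown dynamics," arXiv:2606.22223, 2026.

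[7] A. Ch. Madhusudanarao and R. Singh, "Logarithmic regret via passive change detection in piecewise-stationary self-tuning regulation," arXiv:2610.10250, 2026.

[8] L. Luo and D. E. Miller, "Near optimal LQR performance for uncertain first order systems," in *Proc. MTNS*, 2002.

[9] D. E. Miller, "Near optimal LQR performance for a compact set of plants," *IEEE Trans. Autom. Control*, vol. 51, 2006.

[10] J. R. Vale and D. E. Miller, "Step tracking in the presence of persistent plant changes," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[11] A. Tsiamis, I. Ziemann, M. Morari, N. Matni, and G. J. Pappas, "Learning to control linear systems can be hard," in *Proc. COLT*, 2022.

[12] O. V. Lepski, "On a problem of adaptive estimation in Gaussian white noise," *Theory Probab. Appl.*, vol. 35, 1990.

[13] A. Goldenshluger and A. Nemirovski, "On spatially adaptive estimation of nonparametric regression," *Math. Methods Statist.*, vol. 6, 1997.

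[14] J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor, "A note on persistency of excitation," *Syst. Control Lett.*, vol. 54, 2005.

[15] J. Coulson, H. J. van Waarde, J. Lygeros, and F. Dörfler, "A quantitative notion of persistency of excitation and the robust fundamental lemma," *IEEE Control Syst. Lett.*, vol. 7, 2023.

[16] M. Shinbrot, "On the analysis of linear and nonlinear systems," *Trans. ASME*, vol. 79, 1957.

[17] A. Levant, "Higher-order sliding modes, differentiation and output-feedback control," *Int. J. Control*, vol. 76, 2003.

[18] J. P. Hespanha and A. S. Morse, "Stability of switched systems with average dwell-time," in *Proc. IEEE CDC*, 1999.
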